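# Sharp Limits of an LP-Based Control for Revenue Management with Unknown Demand Parameters Near Degeneracy

Claude

*Autonomous unpublished manuscript*

We study *Probabilistic Allocation Control* (PAC) for network revenue management with unknown demand rates, at and near instances whose linear program (LP) is degenerate. Let $\gamma\sqrt T$ be the leading term of the gap between the LP value and the expected hindsight optimum over $T$ periods. We assume that no resource has a zero price in one optimal dual solution and a positive price in another. With a single estimate from $t_0=\lceil T^\beta\rceil$ periods, $0<\beta<2/3$, the best re-optimization schedule loses about $(2/e)\gamma T/\sqrt{t_0}$. With re-optimization in every period, the leading loss is $(\pi/2)\gamma\sqrt T$ under the true rates and approximately $2.935\,\gamma\sqrt T$ under the running sample mean. Our main result covers all consistent schemes whose forecasts and re-optimization times use demand data only. The infimum of their local worst-case constants is exactly $e$, whatever the network, and an explicit linear correction of the sample mean approaches it. We also determine the optimal constant when historical data are available.

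*Subject classifications*: revenue management; re-optimization; estimation; minimax lower bounds.

## 1. Introduction

A seller who runs an LP-based control must decide which demand forecast to put into the LP and when to re-optimize it. Jasin (2015) studies both decisions for PAC, which turns the LP solution into acceptance probabilities. Building on Reiman and Wang (2008) and Jasin and Kumar (2012), he shows that re-optimization with a single estimate improves the loss from $O(T^{3/4})$ to $O(\sqrt T)$. Re-estimation improves it to $O(\log^2T)$, and Chen et al. (2024) obtain $O(1)$. These results suggest that not knowing the demand rates costs PAC very little.

All of these bounds concern a fixed nondegenerate LP, and their constants deteriorate near degeneracy. On a single flight, degeneracy occurs when capacity equals the expected demand of the top few fare classes. Only orders of magnitude are known there. Bumpensanti and Wang (2020) show that frequently re-optimized PAC can lose $\Omega(\sqrt T)$ against hindsight, even with known rates. With unknown rates, Chen et al. (2024) prove an $O(\sqrt T\log T)$ bound, and Chen (2026) obtains $O(\sqrt T)$ with an infrequent schedule in a more general model. A different control, which rounds the LP solution, stays within $O(1)$ of hindsight (Li et al. 2024). None of these results says whether a better estimator or schedule could give PAC that performance, or even the performance that PAC has with known rates.

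We answer these questions with sharp constants, under a condition on dual prices stated in §2. First, with a single estimate from a short learning phase, no schedule reduces the order of the loss caused by estimation error. Second, with updates in every period, replacing the true rates by the sample mean multiplies the leading loss by about $1.87$. Third, a better forecast recovers only a small part of this increase. Without historical data, every consistent scheme driven by demand data alone loses, in the local worst case, at least $e$ times the gap between the LP and hindsight. The factor $e$ is best possible, and the lower bound persists when only nondegenerate instances are counted.

The proofs rest on an identity showing that re-optimization acts as a form of re-estimation. PAC behaves as if it solved the *initial* LP with an *implied forecast*, which can be computed without looking at inventories. We combine this identity with the capacity recursion of Jasin and Kumar (2012), the reduced-cost decomposition of Chen et al. (2024), and the Bayesian approach to local minimax bounds (van der Vaart 1998). Gaussian descriptions of the gap between the LP and attainable revenue are not new; see Reiman and Wang (2008) and Li et al. (2026). The idea that a fluid model may benefit from a corrected forecast appears, for two-stage problems, in Er and Liu (2025).

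Section 2 gives the model. Sections 3 and 4 treat re-optimization without and with re-estimation, §5 evaluates the constants, and §6 concludes. The proofs are in the appendix.

## 2. Model

### 2.1. The Setting

There are $T$ periods, $n_r$ resources, and $n_p$ products, with price vector $f>0$ and consumption matrix $A\ge0$. The demand $D_t$ in period $t$ is the $j$th unit vector with probability $\lambda_j>0$ and is zero with probability $1-\sum_j\lambda_j>0$. Demands are independent across periods and are observed whether or not they are accepted. Their covariance matrix $\Sigma(\lambda)=\operatorname{diag}(\lambda)-\lambda\lambda'$ is nonsingular.

Time $t$ is the end of period $t$, and $\tau_t=T-t$. We write $N_t$ for the sales in period $t$, $C$ for the initial capacity, and $C(t)$ for the capacity left at time $t$. Demand and revenue during $(u,t]$ are $D(u,t)$ and $R(u,t)$.

The seller may also hold $m=\lfloor\nu T\rfloor$ historical observations from the same distribution, where $\nu\ge0$ is fixed. The model of Jasin (2015) has $\nu=0$. Let $\bar D_t$ be the mean of the $m+t$ observations available at time $t$, with $\bar D_0=0$ if $m=0$.

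### 2.2. The Deterministic Formulation and Its Dual

The per-period deterministic LP has value
$$v(b,\lambda)=\max\{f'x:\ Ax\le b,\ 0\le x\le\lambda\}=\min_{p\in\mathcal P}\{p'b+r_p'\lambda\}.$$
Here $\mathcal P$ is the finite set of resource price vectors at the vertices of the dual, and
$$r_p=(f-A'p)^+,\qquad a_p=(A'p-f)^+.$$
We measure performance by
$$\mathrm{Loss}=Tv(C/T,\lambda)-\mathbf E[R(0,T)].$$

Fix a *reference instance* $(b^\circ,\lambda^\circ)$ with $b^\circ>0$, and let $P^*\subseteq\mathcal P$ be its set of minimizers. Define
$$h(y)=\max_{p\in P^*}r_p'y,\qquad \gamma(\lambda)=\mathbf E[h(Z)],\quad Z\sim\mathcal N(0,\Sigma(\lambda)),\qquad \gamma=\gamma(\lambda^\circ).$$
By the central limit theorem, the LP value at the reference instance exceeds the expected hindsight value $\mathbf E[v(C,D(0,T))]$ by $(\gamma+o(1))\sqrt T$. We have $\gamma>0$ exactly when the vectors $r_p$, $p\in P^*$, are not all equal. This is the case of interest.

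Our lower bounds use the following condition.

**Condition 1.** Each resource either has a positive price at every $p\in P^*$ or has price zero at every $p\in P^*$.

We call resources of the first kind *priced*. For a single resource, Condition 1 follows from the excess demand assumption of Jasin (2015). In a network, it holds for example when each resource's local demand exceeds its capacity. We do not require a unique primal or dual solution.

### 2.3. PAC and Asymptotic Setting

We hold $A$ and $f$ fixed and let $T\to\infty$. A *scheme* specifies, for each $T$, a deterministic learning time $t_0=o(T)$, possibly zero, re-optimization times $t_0<t_1<\cdots<T$, and a forecast $\mu_{t_i}\in[0,1]^{n_p}$ at each of these times. The later times and the forecasts may be random but must be nonanticipating.

**Definition 1 (PAC).** Accept all feasible requests during $(0,t_0]$. At time $t_i$, compute an optimal solution $x_{t_i}$ of the LP with capacity $b_{t_i}=C(t_i)/\tau_{t_i}$ and demand $\mu_{t_i}$. Until the next re-optimization, accept a feasible request for product $j$ with probability $q_{t_i,j}=x_{t_i,j}/\mu_{t_i,j}$.

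Ties in the LP may be broken in any measurable way, and $0/0$ may be given any value in $[0,1]$. For $t\ge t_0$, the symbols $b_t,\mu_t,x_t,q_t$ refer to the last LP solved by time $t$.

**Definition 2.** A scheme is *consistent* if, for every $\delta>0$, the number of times $t\in[t_0,T)$ with $|\mu_t-\lambda|>\delta$ is $o_P(\sqrt T)$. It is *demand-based* if its forecasts and re-optimization times are determined by the observed demands and an independent random seed.

A demand-based scheme may be tailored to $T$, the network, and the reference instance. It cannot use the actual capacities or the true $\lambda$. The schemes in Theorem 1, Theorem 2, and Remark 3 of Jasin (2015), and that of Chen et al. (2024), are demand-based and consistent.

## 3. The Limits of Re-Optimizations

Suppose that the seller estimates once and keeps that estimate. The lower bound below allows the schedule to react to inventories as well as to demand.

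**Theorem 1.** *Assume Condition 1, $C=Tb^\circ$, and $\lambda=\lambda^\circ$. Let $t_0=\lceil T^\beta\rceil$ with $0<\beta<2/3$, and use $\mu=D(0,t_0)/t_0$ in every LP. Every nonanticipating re-optimization schedule satisfies*
$$\mathrm{Loss}\ge\Big(\frac{2\gamma}{e}-o(1)\Big)\frac{T}{\sqrt{t_0}}.$$
*Re-optimizing in every period gives* $\mathrm{Loss}=(2\gamma/e+o(1))\,T/\sqrt{t_0}$.

With Jasin's choice $t_0=\lceil\sqrt T\rceil$ and $\gamma>0$, every schedule loses $\Omega(T^{3/4})$. His improvement to $O(\sqrt T)$ therefore does not extend to these instances.

To explain the constant, put $\omega_u=1/\tau_{t_{i+1}}$ for $t_i\le u<t_{i+1}$, and let $[t]$ be the last re-optimization time not after $t$. The *implied forecast* is
$$Y_t=\mu_t+\sum_{t_0\le u<[t]}\omega_u(D_{u+1}-\mu_u).\tag{1}$$
With a frozen estimate and re-optimization in every period, $Y_t\approx\mu+(\lambda-\mu)\log(T/\tau_t)$. It moves toward the truth, reaches it near time $(1-1/e)T$, and then overshoots.

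The next two propositions relate the loss to $Y_t$. They underlie all three theorems.

**Proposition 1.** *Let $t_0=0$ and re-optimize in every period, with arbitrary nonanticipating forecasts. There is a constant $M$ such that, for all large $T$ and all $(C/T,\lambda)$ in a fixed neighborhood of the reference instance,*
$$\mathrm{Loss}\le\sum_{t=0}^{T-1}\mathbf E[h(\lambda-Y_t)]+M\log T\Big(\sum_{t=0}^{T-1}\mathbf E|\mu_t-\lambda|^2+T^{1/3}\Big).$$

For $p\in P^*$ and $t\ge t_0$, define
$$F_p(t)=r_p'(Y_t-\lambda)-\frac{a_p'D(0,t_0)}{\tau_{t_0}},\qquad \hat z_p(t)=F_p(t)-\min_{\tilde p\in P^*}F_{\tilde p}(t).$$

**Proposition 2.** *Assume Condition 1. Fix $(b,\lambda)$ with $b>0$ whose set of dual minimizers is $P^*$, and let $C=Tb+O(1)$. Fix $\eta\in(0,1/2)$, $K>0$, and a sequence $\kappa=\kappa_T\in[T^{-1/2},1]$. Every consistent scheme satisfies*
$$\mathrm{Loss}\ge\mathbf E\max_{p\in P^*}\Big[\sum_{t_0\le t\le(1-\eta)T}\min\{\hat z_p(t),K\kappa\}-r_p'\big(D(0,T)-T\lambda\big)\Big]-o(\kappa T).$$

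**Remark 1 (Why Nondegeneracy Helps).** If the dual solution is unique, $h$ is linear. The early error of the implied forecast then cancels its late overshoot, because $\int_0^1(1+\log(1-s))\,ds=0$. When $h$ has a kink, both errors are costly, and the relevant integral is $\int_0^1|1+\log(1-s)|\,ds=2/e$.

## 4. The Limits of Joint Re-Optimizations and Re-Estimations

We begin with the two standard forecasts. Let
$$c_{\rm mean}(\nu)=\int_0^1\sqrt{\frac1{\nu+s}+\frac s{1-s}}\;ds.$$

**Theorem 2.** *Assume Condition 1, $C=Tb^\circ$, and $\lambda=\lambda^\circ$. Let $t_0=0$ and re-optimize in every period. Then*
$$\lim_{T\to\infty}\frac{\mathrm{Loss}}{\sqrt T}=\begin{cases}(\pi/2)\,\gamma&\text{if }\mu_t=\lambda,\\ c_{\rm mean}(\nu)\,\gamma&\text{if }\mu_t=\bar D_t.\end{cases}$$
*Without Condition 1, the same expressions bound the limit superior from above.*

Without historical data the constant is an elliptic integral:
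$$c_{\rm mean}(0)=2\int_0^{\pi/2}\sqrt{1-\tfrac14\sin^2\theta}\,d\theta\approx2.935.$$
In our model, Theorem 2 thus removes the logarithm from the bound of Chen et al. (2024). Under Condition 1 it also identifies the leading term.

We now optimize over schemes. For $s\in[0,1]$, let $y(s)\in[0,1]$ solve
$$y\,e^{1-y}=\sqrt{\frac{\nu+s}{1+\nu}},$$
and write $y_0=y(0)$. Define
$$c^*(\nu)=\sqrt{1+\nu}\,(1-y_0)\,e^{1-y_0},\qquad S^*(s)=c^*(\nu)\,e^{-2(y(s)-y_0)}.$$
If $\nu=0$, then $y_0=0$ and $c^*(0)=e$.

**PAC with a corrected forecast** (parameter $\eta\in(0,1/2)$)

1. Let $S=S^*$ on $[0,1-\eta]$, and extend $S$ linearly to $S(1)=0$. Write $S_t=S(t/T)$.
2. At each time $t=0,\dots,T-1$, compute
$$\tilde\mu_t=\bar D_t+\Big(S_t-S_{t+1}-\frac{S_t}{\tau_t}\Big)\sum_{u=1}^t\frac{D_u-\bar D_{u-1}}{S_u}.\tag{2}$$
3. Project $\tilde\mu_t$ onto $[0,1]^{n_p}$ to obtain $\mu_t$. Re-optimize, and apply PAC in period $t+1$.

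For a given scheme, let $\mathcal L_T(\delta)$ be the supremum of its loss over all instances with $|C/T-b^\circ|\le\delta$ and $|\lambda-\lambda^\circ|\le\delta$.

**Theorem 3.** *(a) Assume Condition 1. Every demand-based scheme that is consistent for all $\lambda$ near $\lambda^\circ$ satisfies*
$$\lim_{\delta\downarrow0}\ \liminf_{T\to\infty}\frac{\mathcal L_T(\delta)}{\sqrt T}\ge c^*(\nu)\,\gamma.$$
*This remains true if the supremum is restricted to instances with a nondegenerate LP.*

*(b) PAC with the corrected forecast is demand-based and consistent. With or without Condition 1, it satisfies*
$$\lim_{\delta\downarrow0}\ \limsup_{T\to\infty}\frac{\mathcal L_T(\delta)}{\sqrt T}\le\big(c^*(\nu)+4\sqrt\eta\big)\,\gamma.$$

Part (a) allows nonlinear and Bayesian estimators, data-dependent schedules, and full knowledge of the network. Part (b) shows that none of these improves the leading constant beyond what (2) can reach. That formula is linear, treats each product separately, and uses neither $A$ nor $f$. Since $e>\pi/2$, no scheme in this class matches known-rate PAC when there are no historical data.

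**Remark 2 (Why the Sample Mean Is Not Optimal).** Under re-optimization in every period, the implied forecasts add up to the realized total demand, up to $O(1)$; see (7). Each surprise $D_u-\bar D_{u-1}$ must therefore be absorbed by later implied forecasts. The sample mean spreads it evenly over the remaining periods. But the cost in a period is proportional to a standard deviation, so extra variance is cheapest where the variance is already large. Formula (2) moves the absorption to those periods.

**Remark 3 (Scope of the Lower Bound).** Capacity can carry information about demand: at the degenerate instance of §5, it equals $T\lambda_1$. The demand-based restriction excludes this information, and we make no claim about forecasts that use it. Theorem 3 is also specific to PAC. The control of Li et al. (2024) has bounded regret against hindsight, and hence loss $(\gamma+o(1))\sqrt T$ at the reference instance.

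## 5. Numerical Illustration

Consider one resource and two products with unit consumption, prices $f_1>f_2$, and $b^\circ=\lambda_1^\circ$. Then $P^*=\{f_1,f_2\}$, Condition 1 holds, and
$$\gamma=(f_1-f_2)\sqrt{\lambda_1^\circ(1-\lambda_1^\circ)/(2\pi)}.$$
Table 1 evaluates the formulas of §4. The same entries apply to every network that satisfies Condition 1 and has $\gamma>0$.

**Table 1.** Leading loss of PAC in units of $\gamma\sqrt T$.

| Historical data | True rates | Sample mean | Optimal constant $c^*(\nu)$ |
|---|---|---|---|
| $\nu=0$ | 1.57 | 2.93 | 2.72 |
| $\nu=1$ | 1.57 | 1.91 | 1.63 |
| $\nu=2$ | 1.57 | 1.79 | 1.47 |
| $\nu\to\infty$ | 1.57 | 1.57 | 1.00 |

With two past seasons of data and a small $\eta$, the corrected forecast gives a smaller leading loss than putting the true rates into the LP in every period.

## 6. Closing Remarks

Under Condition 1, the leading loss of PAC in our three theorems is the network quantity $\gamma$ times a factor determined by the scheme alone. For consistent demand-based schemes without historical data, the infimum of the local worst-case constant is $e$.

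Two questions remain. When Condition 1 fails, our upper bounds still hold, but PAC can accumulate unused capacity that later becomes valuable, and we do not know the exact constants. We also do not know whether deliberately inconsistent demand-based forecasts can beat $c^*(\nu)$.

## Appendix. Proofs

Throughout, $M$ is a constant independent of $T$ that may change from line to line, and $\circ$ is the componentwise product. We use summation by parts in the following form: if the weights $\omega_u\in[0,\bar\omega]$ are nondecreasing, then
$$\Big|\sum_{u<t}\omega_uy_u\Big|\le2\bar\omega\max_{k\le t}\Big|\sum_{u<k}y_u\Big|.\tag{3}$$
This is a pathwise inequality, so the weights may be random.

### A.1. The Implied Forecast Identity

For $p\in\mathcal P$, define
$$g_p(t)=p'b_t+r_p'\mu_t,\qquad v_t=\min_{p\in\mathcal P}g_p(t)=f'x_t,\qquad z_p(t)=g_p(t)-v_t,$$
$$\ell_p(t)=r_p'(D_t-N_t)+a_p'N_t\ge0,\qquad k_p(t)=r_p\circ(\mathbf 1-q_t)+a_p\circ q_t\ge0.$$
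Since $f=A'p+r_p-a_p$ and $x_t=q_t\circ\mu_t$,
$$f'N_t=p'AN_t+r_p'D_t-\ell_p(t),\qquad z_p(t)=p'(b_t-Ax_t)+k_p(t)'\mu_t.\tag{4}$$

In the rest of this subsection, sums run over $t_0\le u<[t]$ unless indicated otherwise. Capacity balance between consecutive re-optimizations gives
$$b_t=b_{t_0}+\sum\omega_u(b_u-AN_{u+1})=b_{t_0}+X_t+A\sum\omega_u(x_u-N_{u+1}).\tag{5}$$
The accumulated slack $X_t=\sum\omega_u(b_u-Ax_u)$ is nonnegative and nondecreasing.

**Lemma 1.** *Let $W_p(t)=\sum\omega_u(z_p(u)-\ell_p(u+1))$ and $H_t=\sum\omega_u(v_u-f'N_{u+1})$. On every sample path,*
$$g_p(t)=p'b_{t_0}+r_p'Y_t+W_p(t)+H_t.\tag{6}$$
*If $t_0=0$ and the LP is re-optimized in every period, then also*
$$\tau_tY_t+\sum_{u<t}Y_u=\tau_t\mu_t+D(0,t)\tag{7}$$
*and, with $\phi_t=\min_{p\in\mathcal P}\{p'b_0+r_p'Y_t+W_p(t)\}=v_t-H_t$,*
$$R(0,T-1)+v_{T-1}=\sum_{t=0}^{T-1}\phi_t.\tag{8}$$

*Proof.* By (4),
$$p'(b_u-AN_{u+1})=(v_u-f'N_{u+1})+(z_p(u)-\ell_p(u+1))+r_p'(D_{u+1}-\mu_u).$$
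Substituting into (5) and using (1) gives (6).

Under re-optimization in every period, $\omega_u=1/\tau_{u+1}$. The $u$th increment in (1) is counted exactly $\tau_{u+1}$ times on the left of (7), which proves (7). In the same way, $\sum_{t<T}H_t=\sum_{u<T-1}(v_u-f'N_{u+1})$, which proves (8). ∎

### A.2. Proof of Proposition 1

Write $b=C/T$, $v=v(b,\lambda)$, and $\Delta_p=p'b+r_p'\lambda-v\ge0$. Choose the neighborhood so that all $b_i$, all $\lambda_j$, and all $\Delta_p$ with $p\notin P^*$ are bounded away from zero. Put $\epsilon_t=|\mu_t-\lambda|$ and $\mathcal E=\sum_t\mathbf E\epsilon_t^2$.

*Step 1: A good event.* Let $\tilde N_{u+1}$ be the request in period $u+1$ if it passes PAC's coin toss, and zero otherwise. Its conditional mean is $q_u\circ\lambda$. It equals $N_{u+1}$ unless capacity blocks the sale. Define
$$w_t=\sum_{u<t}\frac{x_u-\tilde N_{u+1}}{\tau_{u+1}},\qquad \bar\epsilon_t=\sum_{u<t}\frac{\epsilon_u}{\tau_{u+1}},\qquad \zeta_t=\epsilon_t+\bar\epsilon_t+\max_{u\le t}|w_u|+|Y_t-\lambda|.$$
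The process $w_t$ differs from a martingale by at most $\bar\epsilon_t$, and $Y_t-\lambda$ differs from one by at most $\epsilon_t+\bar\epsilon_t$. Both martingales have second moment at most $M/\tau_t$. The dual Hardy inequality $\sum_k(\sum_{j\ge k}y_j/j)^2\le4\sum_jy_j^2$ gives $\sum_t\bar\epsilon_t^2\le4\sum_t\epsilon_t^2$. With Doob's inequality, we obtain
$$\sum_{t<T}\mathbf E\zeta_t^2\le M(\mathcal E+\log T).\tag{9}$$

Let $G_t=\{\zeta_t\le c_0\}$ for a small constant $c_0$. Consider $t$ such that $\tau_tb/2$ dominates every column of $A$; this excludes $O(1)$ times. On $G_t$, induction in (5) shows that no sale is blocked through period $t$ and that
$$b_u=b+X_u+Aw_u\ge b/2\qquad(u\le t).$$
Hence $g_p(u)=v+\Delta_p+p'X_u+O(\zeta_u)$ for every $p$, and $v_u\ge v-M\zeta_u$. Put $\bar\ell_p(u)=k_p(u)'\lambda$. By (4), on $G_t$ and for $u\le t$,
$$\bar\ell_p(u)\le z_p(u)+M\epsilon_u\le\Delta_p+p'X_t+M\zeta_u.\tag{10}$$

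*Step 2: A bound on $W_p$.* Define $\tilde\ell_p$ like $\ell_p$, with $\tilde N$ in place of $N$. Then $\tilde\ell_p(u+1)$ lies in a fixed interval $[0,L]$ and has conditional mean $\bar\ell_p(u)$. Set $\theta=T^{-1/3}$ and
$$\Xi_p(t)=\sum_{u<t}\frac{\tilde\ell_p(u+1)-(1+\theta)\bar\ell_p(u)}{\tau_{u+1}}.$$
We have $e^y\le1+(1+\theta)y$ on $[0,\theta]$ and $\tau_t/\tau_{u+1}\le1$. Successive conditioning therefore gives $\mathbf E\exp(\theta\tau_t\Xi_p(t)/L)\le1$, so
$$\mathbf E[\Xi_p(t)^+]\le L/(\theta\tau_t).\tag{11}$$

By (4), $z_p(u)\ge p'(b_u-Ax_u)+(1-M\epsilon_u)\bar\ell_p(u)$. Thus, on $G_t$,
$$W_p(t)\ge p'X_t-\sum_{u<t}\frac{(M\epsilon_u+\theta)\bar\ell_p(u)}{\tau_{u+1}}-\Xi_p(t).$$
For small $c_0$ and large $T$, we have $\sum_{u<t}(M\epsilon_u+\theta)/\tau_{u+1}\le1/2$ on $G_t$. Inserting (10) gives
$$\Delta_p+W_p(t)\ge\frac{\Delta_p}2-M\sum_{u<t}\frac{\zeta_u^2+\theta^2}{\tau_{u+1}}-\Xi_p(t).$$

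*Step 3: Summation.* By definition,
$$v-\phi_t=\max_{p\in\mathcal P}\{r_p'(\lambda-Y_t)-\Delta_p-W_p(t)\}.$$
Since $|Y_t-\lambda|\le c_0$ on $G_t$, a small $c_0$ ensures that $r_p'(\lambda-Y_t)-\Delta_p/2\le h(\lambda-Y_t)$ for every $p\in\mathcal P$. Hence, on $G_t$,
$$v-\phi_t\le h(\lambda-Y_t)+M\sum_{u<t}\frac{\zeta_u^2+\theta^2}{\tau_{u+1}}+\sum_{p\in\mathcal P}\Xi_p(t)^+.$$
By (9) and (11), the last two terms have total expectation over $t$ at most $M(\mathcal E+\theta^2T+\theta^{-1}\log T)$.

At every time, $|\phi_t|=|v_t-H_t|$ and $|Y_t|$ are at most $M\log T$. By (9) and Markov's inequality, the complements of the events $G_t$ and the excluded times cost at most $M\log T(\mathcal E+\log T)$. Now apply (8). ∎

### A.3. Proof of Proposition 2

Let $\Lambda_p=\sum_{t=1}^T\ell_p(t)$. Summing (4) and using $A\sum_tN_t\le C$ gives, for every $p\in P^*$ and on every path,
$$Tv(b,\lambda)-R(0,T)\ge\Lambda_p-r_p'(D(0,T)-T\lambda)-O(1).\tag{12}$$
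The expectation in the proposition is at most $(K+M)\kappa T$. We may therefore restrict attention to those $T$ for which the loss is below this level. Then (12) gives $\mathbf E\Lambda_p=O(\kappa T)$ for $p\in P^*$.

By consistency, there is a sequence $\delta_T\to0$ such that the number of *bad* times, those with $|\mu_t-\lambda|>\delta_T$, is $o_P(\sqrt T)$. The other times are *good*. All estimates below are uniform over $t_0\le t\le(1-\eta)T$. In this range $b_t$ is bounded, and the weights in (1) are nondecreasing and at most $1/(\eta T)$.

*Step 1: No blocking.* For large $T$, no sale is blocked during learning, and $b_{t_0}=b+o(1)$. With $\tilde N$ as in A.2,
$$x_u-\tilde N_{u+1}=q_u\circ(\mu_u-\lambda)+(q_u\circ\lambda-\tilde N_{u+1}).$$
The partial sums of these vectors are uniformly $o_P(T)$, by consistency and Doob's inequality. Formula (5) also applies to $C(t)/\tau_t$, if $t$ is treated as an additional re-optimization time. By (3) and induction, with probability tending to one, $C(t)\ge\tau_tb/2$ throughout the range and no sale is blocked. Moreover,
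$$b_t=b+X_t+o_P(1).\tag{13}$$

*Step 2: Priced resources bind at good times.* There is a $\delta>0$ with the following property. Suppose that $|\mu-\lambda|\le\delta$, that $\tilde b_i\ge b_i-\delta$ for all $i$, and that $\tilde b_i\le b_i+\delta$ for priced $i$. Then every dual minimizer at $(\tilde b,\mu)$ lies in $P^*$. Indeed, the dual objective at each $p\in P^*$ rises by at most $M\delta$, because $p$ vanishes on unpriced resources. The objective at every other vertex falls by at most $M\delta$.

By Condition 1 and complementary slackness, all priced resources bind in such an LP. We now use induction over re-optimization times. As long as only bad times have contributed to the priced coordinates of $X_t$, those coordinates are at most $M/T$ times the number of bad times. By (13), the property then applies at the next good time. Hence, with probability tending to one, every good time satisfies
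$$v_t=\min_{p\in P^*}g_p(t),\qquad z_p(t)=k_p(t)'\mu_t\quad(p\in P^*).\tag{14}$$

*Step 3: $W_p$ is negligible.* Fix $p\in P^*$, and let $\ell_p^c(u)$ be the conditional mean of $\ell_p(u+1)$ at time $u$. On the events of Steps 1 and 2, $\ell_p^c(u)=k_p(u)'\lambda$. Thus $|z_p(u)-\ell_p^c(u)|$ is at most $M\delta_T\ell_p^c(u)$ at good times and at most $M$ at bad times.

We have $\mathbf E\sum_u\ell_p^c(u)\le\mathbf E\Lambda_p=O(\kappa T)$. The martingale $\sum_u(\ell_p(u+1)-\ell_p^c(u))$ has variance at most $M\mathbf E\Lambda_p$. Since $\kappa T\ge\sqrt T$, it follows that
$$\max_{t\le(1-\eta)T}\Big|\sum_{u=t_0}^{t}\big(z_p(u)-\ell_p(u+1)\big)\Big|=o_P(\kappa T).\tag{15}$$
By (3), $W_p(t)=o_P(\kappa)$.

*Step 4: Conclusion.* For $p\in P^*$, use $p'b=v(b,\lambda)-r_p'\lambda$ and $A'p=f-r_p+a_p$ to write
$$p'b_{t_0}=\frac{Tv(b,\lambda)-f'D(0,t_0)}{\tau_{t_0}}-r_p'\lambda+\frac{r_p'(D(0,t_0)-t_0\lambda)}{\tau_{t_0}}-\frac{a_p'D(0,t_0)}{\tau_{t_0}}+O(1/T).$$
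The third term is $O_P(\sqrt{t_0}/T)=o_P(\kappa)$. By (6), $g_p(t)$ equals $F_p(t)+o_P(\kappa)$ plus a term that does not depend on $p$. By (14), $z_p(t)=\hat z_p(t)+o_P(\kappa)$ at good times. Then (15) gives
$$\Lambda_p\ge\sum_{t_0\le t\le(1-\eta)T}\min\{\hat z_p(t),K\kappa\}-o_P(\kappa T).$$
Because $\Lambda_p\ge0$, the shortfall is at most $K\kappa T$, so its expectation is $o(\kappa T)$. Maximize over $p\in P^*$ in (12) and take expectations. ∎

### A.4. Proof of Theorem 1

*Lower bound.* The scheme is consistent. Take $\kappa=t_0^{-1/2}$, so that $t_0/T$ and $T^{-1/2}$ are both $o(\kappa)$. Let $\sigma_t=\sum_{t_0\le u<[t]}\omega_u$. By (1) and (3), uniformly for $t\le(1-\eta)T$,
$$Y_t-\lambda=(1-\sigma_t)(\mu-\lambda)+o_P(\kappa).$$
Choose $p\in P^*$ to maximize $r_p'(\mu-\lambda)$, and put $\rho=h(\mu-\lambda)+h(\lambda-\mu)$. Then $\hat z_p(t)\ge(1-\sigma_t)^+\rho-o_P(\kappa)$.

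We claim that every schedule satisfies
$$\sum_{t=t_0}^{T-1}(1-\sigma_t)^+\ge\tau_{t_0}/e.\tag{16}$$
Let $d_i=(t_{i+1}-t_i)/\tau_{t_{i+1}}$, so that $\sigma_{t_{i+1}}=\sigma_{t_i}+d_i$ and $\tau_{t_{i+1}}=\tau_{t_i}/(1+d_i)$. Let $t_J$ be the last re-optimization time with $\sigma_{t_J}\le1$, and put $d=1-\sigma_{t_J}$. Then $\tau_{t_J}\ge\tau_{t_0}e^{d-1}$ and
$$\sum_{t_0\le t<t_J}(1-\sigma_t)+d\,\tau_{t_J}=\tau_{t_0}-\sum_{i<J}d_i\tau_{t_{i+1}}=\tau_{t_J}.$$
If there is no later re-optimization, the sum in (16) equals $\tau_{t_J}$. Otherwise $d_J>d$, and the sum equals $\tau_{t_J}-d\,\tau_{t_{J+1}}\ge\tau_{t_J}/(1+d)\ge\tau_{t_J}e^{-d}$. This proves (16).

Proposition 2, bounded convergence, and the central limit theorem now give
$$\liminf_{T\to\infty}\frac{\mathrm{Loss}}{\kappa T}\ge(e^{-1}-\eta)\,\mathbf E\min\{h(Z)+h(-Z),K\}.$$
Let $K\to\infty$ and $\eta\to0$.

*Upper bound.* Regard the learning phase as re-optimization in every period with $\mu_t=0$ and $q_t=\mathbf 1$, and apply Proposition 1. Its error term is $O((t_0+T/t_0+T^{1/3})\log T)=o(\kappa T)$.

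For $t\ge t_0$, the vector $Y_t-\lambda$ differs from $(1-\sigma_t)(\mu-\lambda)$ by $O(t_0/T+\tau_t^{-1/2})$ in $L^2$, where $\sigma_t=\sum_{u=t_0}^{t-1}1/\tau_{u+1}$. Earlier times contribute $O(t_0)$. Since $\mathbf E\,h(\pm(\mu-\lambda))=(\gamma+o(1))\kappa$,
$$\frac1{\kappa T}\sum_t\mathbf E\,h(\lambda-Y_t)\to\gamma\int_0^1|1+\log(1-s)|\,ds=\frac{2\gamma}e.\qquad∎$$

### A.5. Linear Forecasts and Proof of Theorem 2

Put $I_t=D_t-\bar D_{t-1}$. We use the classical Helmert relations, which follow by direct calculation. If $m+t\ge2$, then $I_t$ has mean zero and covariance $(1+1/(m+t-1))\Sigma(\lambda)$. These vectors are mutually uncorrelated, and $I_t$ is uncorrelated with $\bar D_k$ for $k\ge t$. When $m=0$, the single bounded term $I_1$ is negligible.

A sum $T^{-1/2}\sum_u\psi_uI_u$ with bounded deterministic weights gives each observation a coefficient of order at most $T^{-1/2}\log T$. The Lindeberg theorem therefore applies jointly to such sums and to $\sqrt T(\bar D_{\lfloor sT\rfloor}-\lambda)$, $s>0$. It applies along any convergent sequence of rate vectors near $\lambda^\circ$.

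Call $S$ a *profile* if it is continuous and decreasing on $[0,1]$, positive on $[0,1)$, linear near $1$ with $S(1)=0$, and piecewise continuously differentiable on $(0,1)$ with $|S'(s)|\le M/\sqrt s$. Define
$$c[S]=\int_0^1\Big(\frac1{\nu+s}+S'(s)^2\int_0^s\frac{du}{S(u)^2}\Big)^{1/2}ds.$$

**Lemma 2.** *For any profile, the projected forecast (2) is consistent and satisfies $\sum_t\mathbf E|\mu_t-\lambda|^2=O(\log T)$. Moreover,*
$$T^{-1/2}\sum_{t<T}\mathbf E\,h(\lambda-Y_t)\to c[S]\,\gamma(\lambda).$$
*Both estimates are uniform for $\lambda$ near $\lambda^\circ$.*

*Proof.* The correction in (2) vanishes on the final linear piece of $S$. Before that piece, its coefficient is $O((T(t+1))^{-1/2})$ and the sum has $L^2$ norm $O(\sqrt t)$. Thus $\mathbf E|\tilde\mu_t-\lambda|^2\le M/(t+1)$. This gives the moment bound and, by Markov's inequality, consistency.

Let $\tilde Y_t$ be the implied forecast of $\tilde\mu_t$. Because $\lambda$ is interior, $|\mu_t-\tilde\mu_t|\le M|\tilde\mu_t-\lambda|^2$. By (1),
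$$\sum_t\mathbf E|Y_t-\tilde Y_t|\le2\sum_t\mathbf E|\mu_t-\tilde\mu_t|=O(\log T).$$
It therefore suffices to consider $\tilde Y$. We claim that
$$\tilde Y_t=\bar D_t+(S_t-S_{t+1})\sum_{u=1}^tI_u/S_u.$$
This expression satisfies $D(0,t)-\sum_{u<t}\tilde Y_u=S_t\sum_{u\le t}I_u/S_u$. Hence it satisfies (7) with forecast $\tilde\mu$, and (7) determines the implied forecast uniquely.

The Helmert relations now give
$$\big(\mathbf E|\tilde Y_t-\lambda|^2\big)^{1/2}\le M\big((t+1)^{-1/2}+\tau_t^{-1/2}\big).\tag{17}$$
For almost every $s$, the vector $\sqrt T(\tilde Y_{\lfloor sT\rfloor}-\lambda)$ converges in law to $Z$ times the integrand of $c[S]$. The function $h$ is Lipschitz and positively homogeneous, so (17) and dominated convergence give the limit. The argument applies along convergent sequences of rate vectors, which gives uniformity. ∎

*Proof of Theorem 2.* The profile $S(s)=1-s$ gives $\mu_t=\bar D_t$ and $c[S]=c_{\rm mean}(\nu)$. If $\mu_t=\lambda$, then $Y_t-\lambda=\sum_{u=1}^t(D_u-\lambda)/\tau_u$. It satisfies (17), and the same argument gives the constant $\int_0^1\sqrt{s/(1-s)}\,ds=\pi/2$. Proposition 1 yields both upper bounds.

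For the lower bounds, apply Proposition 2 with $\kappa=T^{-1/2}$. Here $\hat z_p(t)=r_p'(Y_t-\lambda)+h(\lambda-Y_t)$. By (7) at $t=T-1$, we have $\sum_{t<T}Y_t=D(0,T)+O(1)$. Hence, for every $p\in P^*$,
$$\sum_{t<T}\hat z_p(t)-r_p'(D(0,T)-T\lambda)=\sum_{t<T}h(\lambda-Y_t)+O(1).$$
By (17), times within $\eta T$ of either end contribute at most $M\sqrt{\eta T}$ in expectation. At the other times, truncation at $K\kappa$ removes at most $\sum_t\mathbf E\hat z_p(t)^2/(K\kappa)\le M\sqrt T/(\eta K)$. These constants $M$ do not depend on $\eta$ or $K$. Let $T\to\infty$, then $K\to\infty$, then $\eta\to0$. ∎

### A.6. Proof of Theorem 3

Define $\alpha(s)=(1-y(s))e^{y(s)-y_0}/(1-y_0)$, so that $\alpha(0)=1$ and $\alpha(1)=0$. Differentiating with $ds/dy=2(1+\nu)y(1-y)e^{2-2y}$ gives
$$(S^*)'=-\frac1{\alpha\sqrt{\nu+s}},\qquad(\alpha^2)'=-\frac1{(S^*)^2}.\tag{18}$$
Therefore $\int_0^s(S^*)^{-2}=1-\alpha(s)^2$. Integrating $(S^*\alpha^2)'$ over $[0,1]$ also gives
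$$\int_0^1\Big(\frac{\alpha(s)}{\sqrt{\nu+s}}+\frac1{S^*(s)}\Big)ds=S^*(0)=c^*(\nu).\tag{19}$$

**Part (b).** By (18), the function $S$ in the algorithm is a profile. On $(0,1-\eta)$, the integrand of $c[S]$ is
$$\Big(\frac1{\nu+s}+\frac{1-\alpha^2}{\alpha^2(\nu+s)}\Big)^{1/2}=-S'(s).$$
This interval contributes $c^*(\nu)-S(1-\eta)$. On the remaining interval,
$$S'(s)^2\int_0^sS^{-2}\le\frac{S(1-\eta)^2}{\eta^2}+\frac1{1-s},$$
so the contribution is at most $S(1-\eta)+4\sqrt\eta$. Thus $c[S]\le c^*(\nu)+4\sqrt\eta$. Apply Proposition 1, Lemma 2, and the continuity of $\gamma(\cdot)$.

**Part (a).** We average Proposition 2 over a prior and evaluate its maximum at a random dual vertex $\xi$. We then compare $\xi$ with a second vertex that has asymptotically the same law given the data at time $t$. Everything that the scheme controls cancels in this comparison.

*Step 1: The prior.* Let $x^\circ$ be optimal at the reference instance, and put $q_j^\circ=x_j^\circ/\lambda_j^\circ$. Define
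$$b(\lambda)=b^\circ+A\big(q^\circ\circ(\lambda-\lambda^\circ)\big).$$
Complementary slackness gives $p'b(\lambda)+r_p'\lambda=f'(q^\circ\circ\lambda)$ for every $p\in P^*$. For $\lambda$ near $\lambda^\circ$, the set of dual minimizers at $(b(\lambda),\lambda)$ is therefore exactly $P^*$.

Draw $\lambda$ uniformly from a small ball around $\lambda^\circ$. Let $C$ be $Tb(\lambda)$ plus an independent uniform vector in $[0,1]^{n_r}$. For a small enough ball and large $T$, this instance lies in the set defining $\mathcal L_T(\delta)$. Its LP is almost surely nondegenerate, because $(C,\lambda)$ has a density.

From now on, expectations include this prior, and $\bar\gamma=\mathbf E\gamma(\lambda)$. Proposition 2 with $\kappa=T^{-1/2}$ holds for each draw. Its shortfall divided by $\sqrt T$ is at most $K+M$, so it also holds on average, by dominated convergence.

*Step 2: Two random vertices.* Let $\chi(y)$ minimize $r_p'y$ over $P^*$, with ties broken by a fixed order. Define
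$$U_t=\sqrt T(\bar D_t-\lambda),\qquad Q_t=\frac1{\sqrt T}\sum_{u=1}^t\frac{I_u}{S^*(u/T)},\qquad B=\frac1{\sqrt T}\sum_{u=1}^TI_u,$$
$$\xi=\chi(Q_T),\qquad \xi_t=\chi\Big(Q_t+\alpha(t/T)\sqrt{\nu+t/T}\;U_t\Big).$$

Fix $s\in(0,1)$ and let $t=\lfloor sT\rfloor$. Given $\lambda$, the Helmert relations and (18) show that both arguments of $\chi$ converge in law to $\mathcal N(0,\Sigma(\lambda))$. The limiting covariance of $Q_T$ with $B$ is $\Sigma(\lambda)\int_0^11/S^*$. That of the second argument with $U_t$ is $\Sigma(\lambda)\alpha(s)/\sqrt{\nu+s}$.

The map $\chi$ is continuous almost everywhere, and $-r_{\chi(y)}'y=h(-y)$. Gaussian regression and uniform integrability therefore give
$$-\mathbf E[r_\xi'B]\to\bar\gamma\int_0^1\frac{du}{S^*(u)},\qquad-\mathbf E[r_{\xi_t}'U_t]\to\bar\gamma\,\frac{\alpha(s)}{\sqrt{\nu+s}}.\tag{20}$$

*Step 3: The vertices have the same conditional law in the limit.* Let $\mathcal D_t$ be generated by the seed and by the demand observations available at time $t$. We claim that
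$$\mathbf P(\xi=p\mid\mathcal D_t)-\mathbf P(\xi_t=p\mid\mathcal D_t)\to0\quad\text{in probability, for each }p\in P^*.\tag{21}$$

We use the Bernstein–von Mises theorem (van der Vaart 1998, Theorem 10.1) in the following form. Take $n$ multinomial observations with mean $\bar D$, an interior true parameter, and a prior density that is continuous and positive there. Then the total variation distance between the posterior law of $\sqrt n(\bar D-\lambda)$ and $\mathcal N(0,\Sigma(\bar D))$ tends to zero in probability.

Thus, given $\mathcal D_t$, the vector $\alpha(s)\sqrt{\nu+s}\,U_t$ is asymptotically $\mathcal N(0,\alpha(s)^2\Sigma(\bar D_t))$.

Next, expanding the future sample means gives $Q_T-Q_t=c_TU_t+V_T$. Here $c_T$ is deterministic and convergent, and $V_T$ is a linear combination of the vectors $D_u-\lambda$, $u>t$, with deterministic coefficients of order $T^{-1/2}$. Given $(\lambda,\mathcal D_t)$, the Lindeberg theorem applies to $V_T$, uniformly over the ball. The posterior of $\lambda$ concentrates at $\bar D_t$. Hence, given $\mathcal D_t$ alone, $U_t$ and $V_T$ are asymptotically independent centered normal vectors. Their covariances are the same multiples of $\Sigma$ as they are given $\lambda$.

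By the Helmert relations, the resulting multiple for $Q_T-Q_t$ is $\int_s^1(S^*)^{-2}=\alpha(s)^2$. So each argument of $\chi$ is the $\mathcal D_t$-measurable vector $Q_t$ plus a term with the same limiting conditional normal law. The sets $\{y:\chi(Q_t+y)=p\}$ are convex, and weak convergence to a nonsingular normal law is uniform over convex sets (Rao 1962). This proves (21).

*Step 4: Eliminating the scheme.* Because the scheme is demand-based, $Y_t$ is $\mathcal D_t$-measurable. We can therefore write
$$\sqrt T\,\hat z_p(t)=\Psi_p+r_p'U_t-\min_{\tilde p\in P^*}(\Psi_{\tilde p}+r_{\tilde p}'U_t),$$
where the $\Psi_p$ are $\mathcal D_t$-measurable and $\min_p\Psi_p=0$. Put $\Psi_p^K=\min\{\Psi_p,K/2\}$ and $\rho_t=h(U_t)+h(-U_t)$. For all $p,\tilde p\in P^*$,
$$\min\{\sqrt T\,\hat z_p(t),K\}\ge\Psi_p^K-\Psi_{\tilde p}^K+(r_p-r_{\tilde p})'U_t-\frac{4\rho_t^2}K.\tag{22}$$
To check this, note that the first three terms on the right sum to at most $K/2+\rho_t$. If $\rho_t>K/2$, the right side is nonpositive. If $\rho_t\le K/2$, truncating $\Psi$ does not change the minimum of $\Psi_p+r_p'U_t$. The three terms then sum to at most $\sqrt T\hat z_p(t)$ and to at most $K$.

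Take $p=\xi$ and $\tilde p=\xi_t$. The $\Psi_p^K$ are bounded and $\mathcal D_t$-measurable, so (21) gives $\mathbf E[\Psi_\xi^K-\Psi_{\xi_t}^K]\to0$. Also, $\mathbf E\rho_t^2\le M/\eta$ for $t\ge\eta T$.

*Step 5: Summation.* In Proposition 2, choose $p=\xi$ and discard the nonnegative terms with $t<\eta T$. By (20), (22), and bounded convergence in $s$,
$$\frac{\mathbf E\,\mathrm{Loss}}{\sqrt T}\ge\bar\gamma\int_\eta^{1-\eta}\frac{\alpha(s)\,ds}{\sqrt{\nu+s}}+\mathbf E\Big[r_\xi'\Big(\frac1T\sum_{\eta T\le t\le(1-\eta)T}U_t-\frac{D(0,T)-T\lambda}{\sqrt T}\Big)\Big]-\frac M{\eta K}-o(1).$$
If the sum ran over all $0\le t<T$, the vector in parentheses would be exactly $-B$. The omitted terms have $L^1$ norm at most $M\sqrt\eta$. Here $M$ does not depend on $\eta$ or $K$.

Let $T\to\infty$, then $K\to\infty$, then $\eta\to0$. By (19) and (20),
$$\liminf_{T\to\infty}\frac{\mathcal L_T(\delta)}{\sqrt T}\ge\bar\gamma\int_0^1\Big(\frac{\alpha(s)}{\sqrt{\nu+s}}+\frac1{S^*(s)}\Big)ds=c^*(\nu)\,\bar\gamma.$$
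Finally, $\bar\gamma\to\gamma$ as the ball shrinks. ∎

## References

Bumpensanti P, Wang H (2020) A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Sci.* 66(7):2993–3009.

Chen G, Li X, Ye Y (2024) An improved analysis of LP-based control for revenue management. *Oper. Res.* 72(3):1124–1138.

Chen Z (2026) Online resource allocation with an endogenous Markov state: Fewer LP solves earn more. arXiv:2610.09577.

Er C, Liu M (2025) Decision-focused bias correction for fluid approximation. arXiv:2512.15726.

Jasin S (2015) Performance of an LP-based control for revenue management with unknown demand parameters. *Oper. Res.* 63(4):909–915.

Jasin S, Kumar S (2012) A re-solving heuristic with bounded revenue loss for network revenue management with customer choice. *Math. Oper. Res.* 37(2):313–345.

Li G, Wang Z, Zhang J (2024) Infrequent resolving algorithm for online linear programming. arXiv:2408.00465.

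Li G, Wang Z, Zhang J (2026) Constant regret in network revenue management with multinomial logit choice. arXiv:2612.29836.

Rao RR (1962) Relations between weak and uniform convergence of measures with applications. *Ann. Math. Statist.* 33(2):659–680.

Reiman MI, Wang Q (2008) An asymptotically optimal policy for a quantity-based network revenue management problem. *Math. Oper. Res.* 33(2):257–282.

van der Vaart AW (1998) *Asymptotic Statistics* (Cambridge University Press, Cambridge, UK).
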